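\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Elementary proofs of convergence rates for the generalized moment problem over the simplex and the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kirschner and de Klerk [arXiv:2103.02924] obtained a convergence rate of $O(1/r)$ for a linear programming hierarchy for the generalized moment problem over the simplex, and a rate of $O(1/r^2)$ for the Lasserre hierarchy over the sphere. We give short, self-contained proofs of both results that invoke no Positivstellensatz. On the sphere, a dimension count and the iteration of $\tau\mapsto4\tau(1-\tau)$ replace polynomial kernels, spherical harmonics and Gegenbauer polynomials. For forms of degree $2d$ in $n$ variables this gives the relative error bound $7d^2n^2/r^2$ at every level $r\ge2dn$. The factor $n^2$ is missing from the original statement because of a misquotation of a theorem of Fang and Fawzi. A separate argument shows that the statement without this factor is false.
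\end{abstract}

\section{Introduction}

Let $K\subset\R^n$ be compact, let $\mathcal M(K)_+$ be the cone of finite positive Borel measures on $K$, and write $[m]=\{1,\dots,m\}$. Given polynomials $f_0,\dots,f_m$ and a vector $b\in\R^m$, the generalized moment problem (GMP) asks for
\begin{equation}\label{primal}
\val:=\inf_{\mu\in\mathcal M(K)_+}\left\{\int_Kf_0\,\mathrm d\mu\;:\;\int_Kf_i\,\mathrm d\mu=b_i\ \ \forall i\in[m],\quad\int_K\mathrm d\mu\le1\right\}.
\end{equation}
The problem is assumed to be feasible throughout. Its special cases include polynomial and rational optimization and the construction of cubature rules. Following Lasserre \cite{Las}, one obtains lower bounds on $\val$ by replacing $\mu$ with a linear functional on polynomials of bounded degree.

Kirschner and de Klerk \cite{KdK} estimated the error of such bounds on the simplex and on the sphere,
\[
\Delta_{n-1}=\{\x\in\R^n_+:x_1+\dots+x_n=1\},\qquad\mathcal S^{n-1}=\{\x\in\R^n:\norm\x=1\}.
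\]
Their main result has two parts: a rate of $O(1/r)$ for a Reformulation-Linearization Technique (RLT) hierarchy on $\Delta_{n-1}$ \cite[Theorem 5]{KdK}, and a rate of $O(1/r^2)$ for the Lasserre hierarchy on $\mathcal S^{n-1}$ \cite[Theorem 7]{KdK}. In each part most of the work is done by a quoted Positivstellensatz. The first uses the effective form of P\'olya's theorem \cite{PR,dKLP}. The second uses a considerably harder theorem of Fang and Fawzi \cite{FF}, which is proved by harmonic analysis.

Here we prove both parts from first principles. On the simplex one comparison of coefficients is enough. On the sphere we combine two facts about a feasible functional $L$ of level $r$. First, if $0\le g\le1$, then $4g(1-g)$ also takes values in $[0,1]$, and $L(4g(1-g))\le4L(g)$. So a negative value of $L$ can be quadrupled at the cost of doubling the degree. Second, a dimension count shows that such values stay bounded up to degree about $r/n$. Together these facts force $-L(g)=O((n\deg g/r)^2)$.

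One correction to the statement is needed. In \cite[Theorem 2]{FF} the error is a multiple of $(d/r)^2$, where $d$ is the \emph{dimension} and $2n$ is the degree. In \cite[Theorems 6 and 7]{KdK} the two letters have the opposite meanings, but the expression $(d/r)^2$ was kept. The argument of \cite{KdK} therefore yields $(n/r)^2$, and this is the version we prove. We also show that the version as printed is false.

\medskip\noindent\textbf{Outline of the paper.} Sections \ref{notation} and \ref{duality} fix notation and reduce both results to an estimate for a single nonnegative form. The simplex is treated in Section \ref{simplex} and the sphere in Section \ref{sphere}, which completes the proof. Section \ref{dimension} serves only to justify the correction above. In Section \ref{conclusion} we compare the proofs with earlier work.

\subsection{Notation}\label{notation}

For $\alpha\in\mathbb N^n$ put $\x^\alpha=\prod_ix_i^{\alpha_i}$, $|\alpha|=\sum_i\alpha_i$ and $\alpha!=\prod_i\alpha_i!$. The coefficient of $\x^\alpha$ in a polynomial $p$ is $p_\alpha$. We write $\R[\x]_k$ for the polynomials of degree at most $k$, and $H_k$ for the forms (homogeneous polynomials) of degree $k$. The latter space has dimension
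\[
N_k=\binom{k+n-1}{n-1}=\prod_{i=1}^{n-1}\frac{k+i}{i}.
\]
Finally, $s=x_1+\dots+x_n$, the norm $\norm\cdot$ is Euclidean, and $d$ is a positive integer.

\subsection{Duality and reduction to one form}\label{duality}

Problem \eqref{primal} has the dual
\begin{equation}\label{dual}
\val':=\sup_{(\bar y,t)\in\R^m\times\R_+}\left\{\bar y^Tb-t\;:\;f_0-\sum_{i=1}^m\bar y_if_i+t\ge0\ \text{ on }K\right\}.
\end{equation}
The absence of a duality gap is standard. We include the usual argument for completeness.

\begin{thm}\label{strong}
If \eqref{primal} is feasible, then $\val=\val'$.
\end{thm}

\begin{proof}
Integrating the constraint of \eqref{dual} gives $\val'\le\val$. The vectors $(\int f_i\,\mathrm d\mu)_{i=0}^m$ with $\mu\in\mathcal M(K)_+$ and $\mu(K)\le1$ form a compact convex set $Z$, the convex hull of $0$ and the image of $K$ under $(f_0,\dots,f_m)$. Let $\lambda<\val$. Then $(\lambda,b)\notin Z$, so some affine function $az_0-\sum_{i=1}^m\bar y_iz_i+t$ is nonnegative on $Z$ and negative at $(\lambda,b)$. Since $(\val,b)\in Z$, we have $a>0$ and may take $a=1$. Now $(\bar y,t)$ is feasible for \eqref{dual} with value greater than $\lambda$.
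\end{proof}

As in \cite{KdK}, we assume that \eqref{dual} has an optimal solution $(\bar y,t)$, and that $f_0,\dots,f_m$ lie in $H_d$ if $K=\Delta_{n-1}$ and in $H_{2d}$ if $K=\mathcal S^{n-1}$. Let $f_{m+1}$ be $s^d$ or $\norm\x^{2d}$, respectively, so that $f_{m+1}=1$ on $K$. Define
\begin{equation}\label{slack}
g:=\sum_{i=0}^{m+1}y_if_i,\qquad\text{where }y_0=1,\quad y_i=-\bar y_i\ \ (i\in[m]),\quad y_{m+1}=t.
\end{equation}
The form $g$ is nonnegative on $K$. If a linear functional $L$ satisfies $L(f_i)=b_i$ for $i\in[m]$ and $L(f_{m+1})\le1$, then $L(g)\le L(f_0)-\bar y^Tb+t$. By Theorem \ref{strong} this says that
\begin{equation}\label{reduction}
\val-L(f_0)\le-L(g).
\end{equation}
It remains to bound $-L(g)$ from above.

\section{The RLT hierarchy over the simplex}\label{simplex}

Let $K=\Delta_{n-1}$ and $r\ge d$. The relaxation of level $r$ optimizes over linear functionals $L$ on $\R[\x]_r$:
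\begin{equation}\label{LP}
\begin{aligned}
\underline f_{\mathrm{LP}}^{(r)}=\inf\quad&L(f_0)\\
\text{s.t.}\quad&L(f_i)=b_i\quad\forall i\in[m],\qquad L(1)\le1,\\
&L(\x^\alpha)\ge0\quad\forall\,|\alpha|\le r,\\
&L(sq)=L(q)\quad\forall q\in\R[\x]_{r-1}.
\end{aligned}
\end{equation}
Integration against a feasible measure is such a functional, so $\underline f_{\mathrm{LP}}^{(r)}\le\val$. By the last constraint, multiplication by a power of $s$ does not change the value of $L$, as long as the degree stays at most $r$.

\begin{lemma}\label{coefficients}
Let $L$ be feasible for \eqref{LP}, and put $w=\frac{r!}{(r-d)!\,r^d}$. If $h\in H_d$ has nonnegative coefficients and $h\le c$ on $\Delta_{n-1}$, then $L(h)\le\frac cwL(1)$.
\end{lemma}

\begin{proof}
Let $|\beta|=r$. We have $\beta!/(\beta-\alpha)!\le\beta^\alpha$ whenever $\alpha\le\beta$ entrywise, and $h(\beta)=r^dh(\beta/r)\le r^dc$. Hence the coefficient of $\x^\beta$ in $s^{r-d}h$ is
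\[
\sum_{\alpha\le\beta,\ |\alpha|=d}h_\alpha\frac{(r-d)!}{(\beta-\alpha)!}\le\frac{(r-d)!}{\beta!}\,h(\beta)\le\frac cw\cdot\frac{r!}{\beta!}.
\]
The right-hand side is the coefficient of $\x^\beta$ in $\frac cws^r$. As $L$ is nonnegative on monomials, $L(h)=L(s^{r-d}h)\le\frac cwL(s^r)=\frac cwL(1)$.
\end{proof}

\subsection{Convergence analysis}

For $f\in H_d$ let $B(f)=\max_{|\alpha|=d}\frac{\alpha!}{d!}f_\alpha$.

\begin{thm}\label{LPthm}
Let $K=\Delta_{n-1}$ and $f_0,\dots,f_m\in H_d$. Let $(\bar y,t)$ be optimal for \eqref{dual}, with $y_0,\dots,y_{m+1}$ as in \eqref{slack}. For every integer $r>d(d-1)/2$,
\[
0\le\val-\underline f_{\mathrm{LP}}^{(r)}\le\frac{d(d-1)}{2r-d(d-1)}\sum_{i=0}^{m+1}B(y_if_i).
\]
\end{thm}

\begin{proof}
The assumption on $r$ implies $r\ge d$. The form $h=B(g)s^d-g$ has nonnegative coefficients by the definition of $B$. Since $g\ge0$ on the simplex, we have $0\le h\le B(g)$ there. For feasible $L$, Lemma \ref{coefficients} and $L(1)\le1$ give
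\[
-L(g)=L(h)-B(g)L(1)\le\Big(\frac1w-1\Big)B(g).
\]
Moreover, $w=\prod_{i=0}^{d-1}(1-\frac ir)\ge1-\frac{d(d-1)}{2r}>0$ and $B(g)\le\sum_iB(y_if_i)$. Now apply \eqref{reduction}.
\end{proof}

This implies \cite[Theorem 5]{KdK}, which has $r-1$ in place of $r$ and an additional term $t\ge0$ added to the sum.

\section{The Lasserre hierarchy over the sphere}\label{sphere}

Now let $K=\mathcal S^{n-1}$ and $r\ge d$. The relaxation of level $r$ optimizes over linear functionals $L$ on $\R[\x]_{2r}$:
\begin{equation}\label{SDP}
\begin{aligned}
\underline f_{\mathrm{SDP}}^{(2r)}=\inf\quad&L(f_0)\\
\text{s.t.}\quad&L(f_i)=b_i\quad\forall i\in[m],\qquad L(1)\le1,\\
&L(q^2)\ge0\quad\forall q\in\R[\x]_r,\\
&L(\norm\x^2q)=L(q)\quad\forall q\in\R[\x]_{2r-2}.
\end{aligned}
\end{equation}
The condition on squares says that the moment matrix of $L$ is positive semidefinite. As before, $\underline f_{\mathrm{SDP}}^{(2r)}\le\val$, and multiplication by a power of $\norm\x^2$ does not change the value of $L$ within degree $2r$.

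We begin with the dimension count.

\begin{lemma}\label{count}
Let $L$ be feasible for \eqref{SDP}. If $p\in H_k$ satisfies $|p|\le1$ on $\mathcal S^{n-1}$ and $kn\le r$, then
\[
L(p^2)\le\frac{N_r}{N_{r-k}}L(1)\le\e\,L(1).
\]
\end{lemma}

\begin{proof}
Give each $H_j$ the inner product $\langle u,v\rangle=\int uv\,\mathrm d\sigma$, where $\sigma$ is the uniform probability measure on the sphere. Every orthonormal basis $(u_i)$ of $H_j$ satisfies
\begin{equation}\label{basis}
\sum_{i=1}^{N_j}u_i^2=N_j\norm\x^{2j}.
\end{equation}
Indeed, two orthonormal bases differ by an orthogonal matrix, so the sum does not depend on the basis. An orthogonal change of variables maps one orthonormal basis to another, so the sum is constant on the sphere. Integration shows that the constant is $N_j$.

By the spectral theorem, $H_{r-k}$ has an orthonormal basis $(v_i)$ that diagonalizes the symmetric bilinear form $\langle pu,pv\rangle$. The forms $pv_i\in H_r$ are then pairwise orthogonal, and they have norm at most $1$ because $|p|\le1$. So there is an orthonormal basis $(u_i)$ of $H_r$ with $pv_i=c_iu_i$ and $|c_i|\le1$ for $i\le N_{r-k}$. Using \eqref{basis} for both bases, and $L(u_i^2)\ge0$, we get
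\[
N_{r-k}L(p^2)=\sum_{i=1}^{N_{r-k}}L(p^2v_i^2)=\sum_{i=1}^{N_{r-k}}c_i^2L(u_i^2)\le\sum_{i=1}^{N_r}L(u_i^2)=N_rL(1).
\]
Finally, $r-k\ge k(n-1)$ gives
\[
\frac{N_r}{N_{r-k}}=\prod_{i=1}^{n-1}\Big(1+\frac k{r-k+i}\Big)\le\exp\Big(\frac{k(n-1)}{r-k+1}\Big)\le\e.\qedhere
\]
\end{proof}

Doubling the degree repeatedly turns this constant bound into a quadratic rate.

\begin{thm}\label{SDPthm}
Let $K=\mathcal S^{n-1}$ and $f_0,\dots,f_m\in H_{2d}$. Let $(\bar y,t)$ be optimal for \eqref{dual}, with $y_0,\dots,y_{m+1}$ as in \eqref{slack}. For every integer $r\ge2dn$,
\[
0\le\val-\underline f_{\mathrm{SDP}}^{(2r)}\le\frac{7d^2n^2}{r^2}\sum_{i=0}^{m+1}\max_{\x\in\mathcal S^{n-1}}y_if_i(\x).
\]
\end{thm}

\begin{proof}
Let $L$ be feasible and let $M=\max_Kg$. Since $M\le\sum_i\max_Ky_if_i$, it suffices by \eqref{reduction} to show that $-L(g)\le7d^2n^2M/r^2$. If $M=0$, then $g=0$ and we are done. Otherwise put $k_j=2d\cdot2^j$ and
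\[
g_0=g/M,\qquad g_{j+1}=4g_j\big(\norm\x^{k_j}-g_j\big).
\]
Then $g_j\in H_{k_j}$. The map $\tau\mapsto4\tau(1-\tau)$ sends $[0,1]$ to itself, so $0\le g_j\le1$ on the sphere. Let $\ell\ge0$ be the largest index with $k_\ell n\le r$. For $j\le\ell$,
\[
L(g_{j+1})=4L(g_j)-4L(g_j^2)\le4L(g_j).
\]
Furthermore $g_{\ell+1}=\norm\x^{2k_\ell}-p^2$, where $p=\norm\x^{k_\ell}-2g_\ell\in H_{k_\ell}$ satisfies $|p|\le1$ on the sphere. By Lemma \ref{count},
\[
4^{\ell+1}L(g_0)\ge L(g_{\ell+1})=L(1)-L(p^2)\ge(1-\e)L(1)\ge1-\e.
\]
The maximality of $\ell$ gives $2^{\ell+1}>r/(2dn)$. Hence $-L(g)\le4(\e-1)d^2n^2M/r^2$, and $4(\e-1)<7$.
\end{proof}

This is \cite[Theorem 7]{KdK} with the corrected error factor $C_d'n^2/r^2$ for $r\ge C_dn$. The constants are now explicit, namely $C_d=2d$ and $C_d'=7d^2$, and the hypothesis $d\le n$ is not needed.

\section{Behavior of the hierarchy in growing dimension}\label{dimension}

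Read literally, \cite[Theorem 7]{KdK} asserts the bound of Theorem \ref{SDPthm} with the factor $C_d'd^2/r^2$, for all $n\ge d$ and $r\ge C_dn$. We show that no constants $C_2,C_2'$ have this property. Nothing in this section is used in the proofs above.

We need two known results. One is Bernstein's inequality: a real trigonometric polynomial $\phi$ of degree at most $r$ satisfies $\max|\phi'|\le r\max|\phi|$. The other is the lower bound of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch} for parity equations, in the version for random 4-XOR.

\begin{thm}[see \cite{Sch}]\label{xor}
Choose four-element sets $I_1,\dots,I_{8n}\subset[n]$ and signs $a_1,\dots,a_{8n}$ independently and uniformly, and let $F(\z)=\sum_ja_j\prod_{i\in I_j}z_i$. There is a constant $\delta>0$ such that, with $k=\lfloor\delta n\rfloor$, the following holds with probability tending to $1$ as $n\to\infty$. Some linear functional $E$ on the polynomial functions of degree at most $2k$ on $\{\pm1\}^n$ satisfies $E(1)=1$, $E(F)=8n$, and $E(q^2)\ge0$ whenever $\deg q\le k$.
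\end{thm}

\begin{prop}\label{lower}
For every $C\ge1$ there is $c>0$ such that, for all large $n$, some quartic form $f$ in $n+1$ variables has the following properties. It has minimum $0$ and maximum at most $1$ on $\mathcal S^n$, and the GMP with $m=1$, $f_0=f$, $f_1=\norm\x^4$ and $b_1=1$ satisfies
\[
\val-\underline f_{\mathrm{SDP}}^{(2r)}\ge\frac c{n\log n}\qquad\text{for all }2\le r\le Cn.
\]
\end{prop}

For this GMP, $\val=0$ and $(\bar y,t)=(0,0)$ is dual optimal. The literal statement would bound the error by $O(1/n^2)$ at the level $r=\lceil\max(C_2,1)(n+1)\rceil$, contradicting the proposition.

\begin{proof}
\emph{The form.} Let $D=\lceil\log n\rceil$. By Hoeffding's inequality and a union bound, $F\le4n$ on $\{\pm1\}^n$ except with probability at most $2^n\e^{-n}$. Every index lies in at most $D$ of the sets $I_j$, except with probability at most $n\binom{8n}D(4/n)^D\le n32^D/D!=o(1)$. Fix $F$ with these two properties and with a functional $E$ as in Theorem \ref{xor}.

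With the convention $\operatorname{sgn}0=1$, there is an absolute constant $A$ such that
\[
\Big|\prod_{i=1}^4z_i-\prod_{i=1}^4\operatorname{sgn}z_i\Big|\le\frac14+A\sum_{i=1}^4(z_i^2-1)^2\qquad\text{on }\R^4.
\]
Indeed, the left-hand side is at most $1/4$ on a neighborhood of $\{\pm1\}^4$, and its ratio to the sum is bounded outside that neighborhood. Summing over the sets $I_j$ gives $F(\z)\le6n+AD\sum_i(z_i^2-1)^2$ on $\R^n$. Therefore the quartic form
\[
P(\z)=\frac6n\norm\z^4+AD\Big(\sum_{i=1}^nz_i^4-\frac1n\norm\z^4\Big)-F(\z)
\]
is nonnegative where $\norm\z^2=n$, and hence everywhere. On $\{\pm1\}^n$ it equals $6n-F$, so $E(P)=-2n$. Since $|F(\z)|\le\frac D4\sum_iz_i^4$, we have $P\le(A+1)D$ on the unit ball for large $n$.

Let $f=P/((A+1)D)$, regarded as a form in $n+1$ variables that does not involve the last one. Then $0\le f\le1$ on $\mathcal S^n$ and $f(0,\dots,0,1)=0$. Omitting the last variable from the notation,
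\[
E\big(f(\z/\sqrt n)\big)=-\gamma,\qquad\gamma:=\frac2{(A+1)Dn}.
\]

\emph{There is no certificate.} Fix $\rho\in(0,1)$ with $(\e C\rho/\delta)^\delta\le1/4$, and put $\varepsilon=\frac12\gamma\sin^4\rho$. Suppose that $f+\varepsilon=\norm q^2$ on $\mathcal S^n$ for a vector $q$ of polynomials of degree at most $r\le Cn$. For $\uu\in\mathcal S^{n-1}$ let
\[
\phi_\uu(\theta)=q(\uu\sin\theta,\cos\theta),\qquad Q(\uu)=\sum_{j=0}^k\phi_\uu^{(j)}(0)\frac{\rho^j}{j!}.
\]
The entries of $Q$ are polynomials of degree at most $k$ in $\uu$, because each $\uu^\alpha$ comes with a factor $\sin^{|\alpha|}\theta$. We have $\norm{\phi_\uu}\le2$, so Bernstein's inequality, applied to scalar projections, gives $\norm{\phi_\uu^{(k+1)}}\le2r^{k+1}$. By Taylor's theorem and $k+1\ge\delta n$,
\[
\norm{\phi_\uu(\rho)-Q(\uu)}\le\frac{2(r\rho)^{k+1}}{(k+1)!}\le2\Big(\frac{\e C\rho}\delta\Big)^{k+1}\le2\cdot4^{-n}.
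\]
Since $\norm{\phi_\uu(\rho)}^2=f(\uu)\sin^4\rho+\varepsilon$, the polynomial $R(\uu)=f(\uu)\sin^4\rho+\varepsilon-\norm{Q(\uu)}^2$ satisfies $|R|\le12\cdot4^{-n}$ on $\mathcal S^{n-1}$.

The multilinear expansion of $R(\z/\sqrt n)$ on $\{\pm1\}^n$ thus has degree at most $2k$ and at most $2^n$ coefficients, each of absolute value at most $12\cdot4^{-n}$. Each of its monomials is a product $vv'$ of two monomials of degree at most $k$, and $E((v\pm v')^2)\ge0$ shows that $|E(vv')|\le1$. Consequently
\[
-12\cdot2^{-n}\le E\big(R(\z/\sqrt n)\big)\le-\gamma\sin^4\rho+\varepsilon=-\varepsilon.
\]
This is impossible for large $n$, because $\varepsilon\ge c/(n\log n)$ for some $c>0$ depending only on $C$.

\emph{Separation.} Restricted to $\mathcal S^n$, the sums of squares of degree at most $2r$ form a closed cone, since the trace of a Gram matrix in an $L^2(\sigma)$-orthonormal basis equals the integral of the function it represents. As $f+\varepsilon$ lies outside this cone, some linear functional $L$ on the restrictions of $\R[\x]_{2r}$ to $\mathcal S^n$ is nonnegative on the cone and has $L(f+\varepsilon)<0$. After adding a small multiple of integration against $\sigma$ and rescaling, we may assume $L(1)=1$. Then $L$ is feasible for \eqref{SDP} and $L(f)<-\varepsilon$.
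\end{proof}

\section{Concluding remarks}\label{conclusion}

We close by relating the arguments to earlier work.

\medskip\noindent\textbf{The simplex.} The estimate for $-L(g)$ in Theorem \ref{LPthm} is the dual form of the bounds of Powers and Reznick \cite{PR} and of de Klerk, Laurent and Parrilo \cite{dKLP}. Comparing coefficients with values at grid points is P\'olya's idea, and the factor $w$ is familiar from sampling without replacement \cite{DF}. The simplification here is modest. Passing from $g$ to $B(g)s^d-g$ makes the comparison termwise, so no error terms have to be summed with the Vandermonde--Chu identity. We also avoid the perturbation of $g$, the rounding of the level and the complementary slackness lemma used in \cite{KdK}.

\medskip\noindent\textbf{The sphere.} The closest earlier result is that of Fang and Fawzi \cite{FF}, who improved the $O(1/r)$ rate of Reznick \cite{Rez}. They invert an integral operator whose kernel is a squared polynomial. This requires the decomposition into spherical harmonics, the Funk--Hecke formula, a dimension-free bound on harmonic components, the spectra of generalized Toeplitz matrices, and an estimate for the largest zero of a Gegenbauer polynomial. The moment version of Blomenhofer and Laurent \cite{BL} uses the same kernel. Section \ref{sphere} needs only the invariance of $\sigma$ and the diagonalization of a symmetric matrix.

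It also reproves the scalar case of the Fang--Fawzi theorem, with an explicit certificate. Take $k=k_\ell$ and $p$ as in the proof of Theorem \ref{SDPthm}, take $u_i,c_i$ as in the proof of Lemma \ref{count}, and set $c_i=0$ for $i>N_{r-k}$. On the sphere $g_j=g_j^2+g_{j+1}/4$, and so
\[
\frac gM+\frac1{4^{\ell+1}}\Big(\frac{N_r}{N_{r-k}}-1\Big)=\sum_{j=0}^\ell\frac{g_j^2}{4^j}+\frac1{4^{\ell+1}N_{r-k}}\sum_{i=1}^{N_r}(1-c_i^2)u_i^2.
\]

The ingredients have precedents, although we have not seen them combined in this way. Identity \eqref{basis} is classical, and Barvinok \cite{Bar} used dimension counts of this kind to compare norms of polynomials. The ratio $N_{r-k}/N_r$ also governs the quantum de Finetti theorem of Christandl, K\"onig, Mitchison and Renner \cite{CKMR}. The map $4\tau(1-\tau)$ is the doubling formula $\sin^2\theta\mapsto\sin^22\theta$, so its iterates are shifted Chebyshev polynomials; such polynomials already appear in Stengle's work on degree bounds \cite{Ste}. Jeronimo, Wu and Xu \cite{JWX} apply a feasible functional to high powers to obtain short proofs of other approximation guarantees on the sphere. In Section \ref{dimension}, the dummy variable and the Taylor expansion at a zero are devices also used for lower bounds in fixed dimension \cite{BKS,ZG}.

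Finally, for fixed $n$ and $d$ the exponent $2$ is not optimal. A rate of $O(1/r^4)$ has been announced in \cite{BGH}, with Lean certificates in place of written proofs. The constants stated there depend on $n$ in an unspecified way, so that statement does not contain Theorem \ref{SDPthm}, which holds from level $2dn$ onwards in every dimension.

\end{document}
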